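# From One-Way Functions to Worst-Case Hardness: Characterizing When High Epiplexity Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

How much structure can data hold for an efficient observer? Does such structure depend on cryptography being possible? Finzi et al. (2026) showed that one-way functions give random variables on $n$ bits with epiplexity $\Omega(\log n)$. We raise the bound to $n^{1-o(1)}$ and replace one-way functions by a worst-case assumption: small circuits cannot estimate time-bounded Kolmogorov complexity within logarithmic error on every string. The bound is *persistent*, meaning that it holds with a margin and survives any polynomial amount of prior knowledge. We prove that the assumption is necessary for every superlogarithmic persistent bound. Persistent epiplexity therefore reaches $n^{1-o(1)}$ as soon as it reaches $\omega(\log n)$. We also show that one-way functions are exactly what is needed to generate such distributions efficiently.

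## 1 Introduction

Epiplexity is the length of the program that gives data its shortest two-part code under a time limit. It is meant to measure the structure that an efficient observer can learn. Whether any data has much of it is unclear in advance, since a short program might always do the work of a long one.

The existence theorem of Finzi et al. (2026, Theorem 10) gives epiplexity $\Omega(\log n)$ on $n$ bits, assuming one-way functions secure against polynomial-size circuits. We address three questions that it leaves open.

**Question 1: How large can epiplexity be?** It never exceeds $n+O(\log n)$. We construct one sequence with epiplexity $n^{1-o(1)}$ for all sufficiently large polynomial time bounds (Theorem 5).

**Question 2: Which assumption does this need?** It suffices that estimating time-bounded Kolmogorov complexity is hard in the worst case. One-way functions imply this, and the reverse implication is not known. For persistent bounds the assumption is also necessary (Theorem 8).

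**Question 3: What do one-way functions add?** They are equivalent to the existence of an efficient algorithm that produces the examples (Theorem 10).

The original proof takes a union bound over all programs of length $s$. This requires each program to succeed with probability below $2^{-s}$, so polynomial hardness only reaches about $s=\log n$. Our hardness is weaker still, because it concerns only a logarithmic error in the complexity of a string. We overcome both difficulties by hashing many hard strings and replacing a few of the hashes by noise. An information-theoretic argument then shows that a good model needs many bits, with only a polynomial loss in hardness.

Section 2 gives the definitions, Section 3 the lower bound, and Section 4 the converses. All proofs are in Appendix A.

## 2 Background

### 2.1 What Can a Bounded Observer Learn?

Logarithms are in base 2. We fix a prefix-free universal machine $\mathcal U$ with the usual efficiency property: for every algorithm $A$ and string $a$, one can write in polynomial time a program of length $|a|+O(\log|a|)$ that runs $A(a,\cdot)$ with polynomial slowdown. A program may read a *side string* $d$, which does not count toward its length.

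**Definition 1 (Epiplexity; Finzi et al., 2026).** A $T$-time model on $\{0,1\}^n$ is a program $P$ that can, within $T$ steps, sample exactly from a distribution and output the exact probability $P(x)$ of any given $x$. Let $\mathcal P_T[d]$ be the set of such programs with side string $d$, and put
$$\mathrm{MDL}_T(X\mid d)=\min_{P\in\mathcal P_T[d]}\Big\{|P|+\mathbb E\log\frac1{P(X)}\Big\}.$$
The epiplexity $\mathrm S_T(X\mid d)$ is the length of the shortest minimizer. We omit $d$ when it is empty, and a polynomial time bound $T$ stands for $T(n)$.

### 2.2 How Hard Is It to Estimate Complexity?

Let $K(x)$ be prefix Kolmogorov complexity. Let $K^\tau(x)$ be the length of the shortest program that prints $x$ within $\tau(|x|)$ steps.

**Definition 2 (Estimator).** An integer function $f$ *estimates $K^\tau$ within $g$ at length $\ell$* if
$$K(x)\le f(x)\le K^\tau(x)+g\qquad\text{for all }x\in\{0,1\}^\ell.$$

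This is a form of the gap problem for time-bounded complexity studied by Ko (1991) and Hirahara (2018).

**Assumption 3 (Worst-case hardness).** There is a polynomial $\tau$ such that, for every $c$ and all large $\ell$, no circuit of size $\ell^c$ estimates $K^\tau$ within $c\log\ell$ at length $\ell$.

Enlarging $\tau$ preserves the assumption. We therefore take $\tau$ increasing and large enough that $K^\tau(x)\le2|x|$ for long $x$.

**One-way functions imply the assumption.** Suppose a polynomial-time map stretches $\ell-\omega(\log\ell)$ bits to $\ell$ bits. Given an estimator $f$ for a suitable $\tau$, the test $f(x)\le\ell-2$ accepts every output of the map and rejects half of all strings. A *hitting set generator* is a map for which no polynomial-size circuit does this at any large length. Such a generator therefore gives Assumption 3.

Pseudorandom generators are a special case, and one-way functions yield them (Håstad et al., 1999). Relative to an oracle, hitting set generators exist while one-way functions do not (Hirahara and Nanashima, 2022).

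## 3 High Epiplexity from Worst-Case Hardness

The proof of Finzi et al. shows more than a bound on the length of the minimizer. One fast model beats every short model by a margin, even if the short model has more time and nonuniform advice. We give this property a name.

**Definition 4 (Persistent epiplexity).** A random variable $X$ is *$s$-structured for $(t,T,d)$* if every $P\in\mathcal P_T[d]$ with $|P|\le s$ satisfies
$$\mathbb E\log\frac1{P(X)}\ \ge\ \mathrm{MDL}_t(X)+s.$$
We say that *persistent epiplexity $s(n)$ exists* if there is a polynomial $t$ with the following property. For every sequence $d_n$ of polynomial length, there are random variables $X_n$ on $\{0,1\}^n$ that are $s(n)$-structured for $(t,T,d_n)$, for every polynomial $T$ and all large $n$.

If $d$ is empty, $T\ge t$ and $s>0$, then an $s$-structured variable has $\mathrm S_T(X)>s$. In fact, every model within less than $s$ bits of the optimum is longer than $s$. One can think of $d_n$ as a pretrained model that the observer receives for free.

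**Theorem 5.** *Under Assumption 3, persistent epiplexity $n^{1-o(1)}$ exists. In particular, there are a polynomial $t$ and random variables $X_n$ on $\{0,1\}^n$, each with an exact model in $\mathcal P_t$, such that for every polynomial $T\ge t$ and all large $n$,*
$$\mathrm S_T(X_n)\ \ge\ n^{1-o(1)}.$$
*The $o(1)$ term does not depend on $T$.*

Proof: see Appendix A.3.

**Hard strings.** We first turn worst-case hardness into a distribution on compressible strings that no small circuit can confine to a small set. This distribution need not be efficiently samplable.

**Definition 6 (Elusive distribution).** Let $k\le2\ell$. A distribution $\mu$ on $\{0,1\}^\ell$ is *$(k,N)$-elusive* if:

1. $K^\tau(x)\le k$ for every $x$ in its support;
2. every circuit of size at most $N$ that accepts at most $N2^k$ strings accepts $x\sim\mu$ with probability at most $1/N$.

**The construction.** Given $n,\ell,k$, set
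$$q=k+8,\qquad w=q(\ell+2),\qquad m=\lfloor n/w\rfloor,$$
and let $\delta$ be the power of two in $(1/(2q),1/q]$. A *block* is a $w$-bit string $(h,y)$, where $h:\mathbb F_2^\ell\to\mathbb F_2^q$ is an affine map and $y\in\mathbb F_2^q$. An *$x$-block* is $(h,h(x))$ with $h$ uniform.

For a key $\mathbf x=(x_1,\dots,x_m)$ and a set $B\subseteq[m]$, let $Y(\mathbf x,B)$ consist of $m$ independent blocks followed by $n-mw$ uniform bits. Block $i$ is an $x_i$-block if $i\in B$ and is uniform otherwise. The data is
$$X_{\mathbf x}=Y(\mathbf x,R),$$
where $R$ contains each index independently with probability $1-\delta$.

**Proposition 7.** *For each $\tau$ there are a polynomial $t$ and constants $c_0,\ell_0$ such that the following holds. Let $\ell\ge\ell_0$, $n\ge\ell^8$, $T\ge n$ and $|d|\le T$. Let $\mu$ be $(k,T^{c_0})$-elusive on $\{0,1\}^\ell$, draw $\mathbf x\sim\mu^m$, and put $s=n/\ell^7$. Then $X_{\mathbf x}$ has an exact model in $\mathcal P_t$, and it is $s$-structured for $(t,T,d)$ with probability at least $1-2^{-s}$.*

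Proof: see Appendix A.2.

**Why short models fail.** Storing $x_i$ costs about $k$ bits and saves about $q$, so it pays to store the whole key. Any model that saves a comparable amount must react to many blocks. By elusiveness, it can react to block $i$ only if $x_i$ lies in a set of tiny $\mu$-measure.

The difficulty is that this set depends on the other strings. A short checksum of the whole key could make each string predictable from all the others. The noise prevents this. Once a random $\delta$ fraction of the key is hidden, $s$ bits of information about the key give only $O(s/\delta)$ bits in total about the individual strings.

## 4 Which Assumptions Are Necessary?

### 4.1 Existence Is Equivalent to Worst-Case Hardness

**Theorem 8.** *The following are equivalent.*

1. *Assumption 3 holds.*
2. *Persistent epiplexity $s(n)$ exists for some $s(n)=n^{1-o(1)}$.*
3. *Persistent epiplexity $s(n)$ exists for some $s(n)=\omega(\log n)$.*

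*If they fail, then for every polynomial $t$ there is a polynomial $T$ such that, for infinitely many $n$, some string $d_n$ of length at most $T(n)$ and some $M\in\mathcal P_T[d_n]$ of constant length satisfy*
$$\mathbb E\log\frac1{M(X)}\le\mathrm{MDL}_t(X)+O(\log n)\quad\text{for every }X\text{ on }\{0,1\}^n.\tag{1}$$

Proof: see Appendix A.4.

Thus, without worst-case hardness, a single pretrained model is nearly optimal for all data at infinitely many lengths. If NP is easy on average, the side string is unnecessary as well.

**Corollary 9.** *Suppose $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. For every polynomial $t$ there is a polynomial $T$ such that, for all large $n$, some $M\in\mathcal P_T$ of length $O(\log n)$ satisfies (1).*

Proof: see Appendix A.4.

### 4.2 Efficient Generation Is Equivalent to One-Way Functions

We say that persistent epiplexity $s(n)$ can be *generated efficiently* if there are a polynomial $t$ and a probabilistic polynomial-time algorithm with the following properties. On input $1^n$, it outputs a model $Q\in\mathcal P_t$ on $\{0,1\}^n$. For every polynomial $T$, every sequence $d_n$ of polynomial length and all large $n$, the distribution of $Q$ is $s(n)$-structured for $(t,T,d_n)$ with probability at least $1/2$.

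**Theorem 10.** *The following are equivalent.*

1. *One-way functions secure against polynomial-size circuits exist.*
2. *For every $\varepsilon>0$, persistent epiplexity $n^{1-\varepsilon}$ can be generated efficiently.*
3. *For some $s(n)=\omega(\log n)$, persistent epiplexity $s(n)$ can be generated efficiently.*

Proof: see Appendix A.5.

## 5 Additional Related Work

The closest result is the theorem of Finzi et al. (2026), from which we take the comparison between a model that stores a key and all short models. A later exposition by Elias (2026) states the same logarithmic bound. Milovanov and Vereshchagin (2017) study polynomial-time analogues of algorithmic statistics for individual strings.

Several ingredients of the lower bound are familiar. Elusiveness is close to metric pseudoentropy (Barak et al., 2003), and Lemma 11 is a covering argument in the spirit of Impagliazzo (1995). Spreading limited information over many coordinates is standard in parallel repetition (Raz, 1998). Random thresholds make a computation stable under small errors, as in Saks and Zhou (1999). General chain rules for pseudoentropy lose a factor exponential in the length of the leakage (Dziembowski and Pietrzak, 2008). Our combination of noise and pruning avoids that loss for the present construction.

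The converses adapt known tools of meta-complexity, a field surveyed by Goldberg et al. (2026). Decoding a string from a linear hash with the help of a complexity estimator is due to Hirahara (2018, 2020). Coding a sample by its index in a hitting set follows Antunes and Fortnow (2009) and Lu et al. (2022). Average-case hardness of complexity estimation and of compression is known to characterize one-way functions (Liu and Pass, 2020; Ilango et al., 2022; Zimand, 2024). The converse in Theorem 10 carries that line of argument over to exact models.

## 6 Discussion

The existence of persistent structure is a worst-case question about recognizing compressible strings. Cryptography becomes necessary when the examples must be produced efficiently.

Two limitations remain. First, Assumption 3 gives no rate for the $o(1)$ term, and we do not prove a linear bound. Subexponential worst-case hardness gives $n/\mathrm{polylog}\,n$ (Appendix A.3). Second, the converses concern bounds with a margin. They do not bound the length of the exact minimizer at a single time limit, which may beat a short model by only a few bits.

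## Appendix Outline

Appendix A.1 constructs elusive distributions. Appendix A.2 proves Proposition 7, and Appendix A.3 deduces Theorem 5. Appendix A.4 builds the universal model of Theorem 8 and Corollary 9. Appendix A.5 proves Theorem 10.

## A Proofs

### A.1 Worst-Case Hardness Gives Elusive Distributions

**Lemma 11.** *Let $\ell$ be large and let $N\ge\ell$ be an integer. Suppose no distribution on $\{0,1\}^\ell$ is $(k,N)$-elusive for any $k\le2\ell$. Then a circuit of size $N^{O(1)}$ estimates $K^\tau$ within $O(\log N)$ at length $\ell$. The implied constants depend only on $\tau$ and $\mathcal U$.*

*Proof.* Fix $k\le2\ell$ and let $W_k=\{x\in\{0,1\}^\ell:K^\tau(x)\le k\}$. We cover $W_k$ greedily. While some of its strings are uncovered, the uniform distribution on them is not elusive. So some circuit of size at most $N$ accepts at most $N2^k$ strings and covers more than a $1/N$ fraction of the uncovered ones.

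Since $2^\ell(1-1/N)^{N\ell}<1$, at most $N\ell$ rounds are needed. The disjunction of the chosen circuits has size $O(N^2\ell)$, accepts all of $W_k$, and accepts at most $N^2\ell\,2^k$ strings.

Let $C_k$ be the first circuit with these two acceptance properties, ordered by size and then lexicographically. Exhaustive search computes $C_k$ from $(\ell,k,N)$. A string that it accepts is determined by these numbers and its rank among the accepted strings. Hence such a string has $K(x)\le k+g$, for an integer $g=O(\log N)$. The function
$$f(x)=\min\{k:C_k(x)=1\}+g$$
is the required estimator. ∎

Under Assumption 3, it follows that for every $c$ and all large $\ell$ there is a $(k,\ell^c)$-elusive distribution for some $k\le2\ell$.

### A.2 Noisy Hashes Have High Epiplexity

We prove Proposition 7. Taking $\ell_0$ large, we have
$$q\le3\ell,\qquad w\le4\ell^2,\qquad m\ge\frac n{8\ell^2}\ge\frac{n^{3/4}}8,\qquad s\le m.$$

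**The keyed model.** Store $n,\ell,k$ and, for each $i$, a program of length at most $k$ that prints $x_i$ in time $\tau(\ell)$. Pad each of these programs to $k+1$ bits. The blocks of $X_{\mathbf x}$ are independent, and block $i$ equals $(h,y)$ with probability
$$2^{-w}\big(\delta+(1-\delta)2^q\,\mathbf 1[y=h(x_i)]\big).$$
Since $\delta$ is a power of two, both evaluation and sampling can be done exactly. This gives a model of length $m(k+1)+O(\log n)$ whose running time is a polynomial $t(n)$ depending only on $\tau$ and $\mathcal U$.

Each block has entropy at most $1+(1-\delta)(w-q)+\delta w\le w-q+2$. Therefore
$$\mathrm{MDL}_t(X_{\mathbf x})\le m(k+1)+O(\log n)+n-m(k+6)\le n-4m.$$
It suffices to show that, with probability at least $1-2^{-s}$, every $P\in\mathcal P_T[d]$ with $|P|\le s$ has $\mathbb E\log(1/P(X_{\mathbf x}))\ge n-3m$.

**From a short model to a test.** Suppose this fails. There are fewer than $2^{s+1}$ programs of length at most $s$. So one fixed $P$ satisfies
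$$\mathbb E\log\frac1{P(X_{\mathbf x})}<n-3m$$
on a set $\mathcal E$ of keys with $\mu^m(\mathcal E)\ge2^{-\sigma}$, where $\sigma=2s+1$.

Let $D$ accept $z$ when $P(z)\ge2^{2m-n}$. This test has a circuit of size $T^{O(1)}$. Define
$$F(B)=\Pr[D\text{ accepts }Y(\mathbf x,B)],$$
which depends on the key only through $\mathbf x_B$.

The test accepts at most $2^{n-2m}$ strings, and each has probability at most $2^{q|B|-n}$ under $Y(\mathbf x,B)$. Thus
$$F(B)\le2^{q|B|-2m}.\tag{2}$$
The quantity $n+\log P(z)$ is always at most $n$, and it is below $2m$ when $D$ rejects. For $\mathbf x\in\mathcal E$, its mean under $X_{\mathbf x}$ exceeds $3m$. Hence
$$\mathbb E_RF(R)\ge p:=m/n\qquad(\mathbf x\in\mathcal E).\tag{3}$$

**A fresh string has almost no influence.** Put $\eta=n^{-4}$. For $i\notin B$ and fixed $\mathbf x_B$, let $A(i,B,\mathbf x_B)$ be the set of values $x_i\in\{0,1\}^\ell$ for which $|F(B\cup\{i\})-F(B)|>\eta$.

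**Lemma 12.** *If $c_0$ is large enough, then $\mu(A(i,B,\mathbf x_B))\le n^{-3}$.*

*Proof.* Write $\phi(x)$ for $F(B\cup\{i\})$ when $x_i=x$. Affine maps are pairwise independent, so the leftover hash lemma applies (Håstad et al., 1999). It says that for $x$ uniform on a nonempty set $V$, the pair $(h,h(x))$ is within statistical distance $\frac12\sqrt{2^q/|V|}$ of uniform.

Take $V=\{x:\phi(x)-F(B)>\eta/4\}$. If $V$ is nonempty, then sampling the other blocks and applying $D$ shows that this distance exceeds $\eta/4$. So $|V|\le4\cdot2^q/\eta^2$. The same holds for the opposite sign. In total, at most $2^{11}n^8\,2^k$ strings satisfy $|\phi(x)-F(B)|>\eta/4$.

Next, sample the map of block $i$ and all bits outside that block, independently $O(\ell/\eta^2)$ times. By Hoeffding's inequality and a union bound over $x$, we can fix these samples so that the empirical acceptance rate $\hat\phi(x)$ is within $\eta/4$ of $\phi(x)$ for every $x\in\{0,1\}^\ell$.

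Consider the circuit that accepts $x$ when $|\hat\phi(x)-F(B)|>\eta/2$. The samples and two integer thresholds are hardwired, so its size is $T^{O(1)}$. It accepts all of $A(i,B,\mathbf x_B)$ and at most $2^{11}n^82^k$ strings. For large $c_0$, elusiveness bounds its acceptance probability by $T^{-c_0}\le n^{-3}$. ∎

**Pruning.** Draw thresholds $\theta_1,\dots,\theta_m$ independently and uniformly from $[1/(8n),1/(4n)]$. Starting from a set $B_0$, for $j=1,\dots,m$ define
$$\Delta_j=F(B_{j-1})-F(B_{j-1}\setminus\{j\}),\qquad
B_j=\begin{cases}B_{j-1}\setminus\{j\}&\text{if }\Delta_j\le\theta_j,\\ B_{j-1}&\text{otherwise.}\end{cases}$$
The run *visits* the sets $B_{j-1}$ and $B_{j-1}\setminus\{j\}$, at most $2m$ in all. The elements of $B_m$ are its *survivors*.

From now on, draw $\mathbf x$ from $\nu=\mu^m(\,\cdot\mid\mathcal E)$. Draw $R$ and the thresholds independently of it, and start from $B_0=R$. We bound $\mathbb E|B_m|$ from both sides.

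**Many blocks survive.** Each step lowers $F$ by at most $1/(4n)$, so $F(B_m)\ge F(R)-p/4$. By (3), the event $F(R)\ge p/2$ has probability at least $p/2$. On this event, (2) gives
$$q|B_m|\ge2m-\log(4/p)\ge m.$$
Therefore
$$\mathbb E|B_m|\ge\frac{pm}{2q}=\frac{m^2}{2qn}\ge\frac n{384\,\ell^5}.\tag{4}$$

**Survivors lie in small sets.** For each $i$, consider the run from $R\setminus\{i\}$ with the same thresholds. Let $A_i$ be the union of $A(i,B,\mathbf x_B)$ over the sets $B$ that this run visits. The set $A_i$ is determined by $R\setminus\{i\}$, the strings $\mathbf x_{R\setminus\{i\}}$ and the thresholds. By Lemma 12,
$$\mu(A_i)\le2m/n^3.$$

Call the run from $R$ *clear* if $|\Delta_j-\theta_j|>2\eta$ for every $j$. The number $\Delta_j$ is determined by $\mathbf x$, $R$ and the earlier thresholds. So the run fails to be clear with probability at most $m\cdot4\eta\cdot8n=32m/n^3$.

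We claim that in a clear run, every survivor $i$ satisfies $x_i\in A_i$. Suppose $i\in R$ and $x_i\notin A_i$, and use primes for the run from $R\setminus\{i\}$. We show by induction that $B_j=B'_j\cup\{i\}$ for $0\le j<i$.

This holds for $j=0$. If it holds for $j-1$, then adding $i$ changes each of the two terms of $\Delta'_j$ by at most $\eta$. Thus $|\Delta_j-\Delta'_j|\le2\eta$, and clearness forces both runs to make the same decision. Finally, at step $i$,
$$\Delta_i=F(B'_{i-1}\cup\{i\})-F(B'_{i-1})\le\eta<\theta_i.$$
So $i$ is deleted, which proves the claim. Since $32m^2/n^3\le1$,
$$\mathbb E|B_m|\le1+\sum_{i=1}^m\Pr[x_i\in A_i].\tag{5}$$

**Noise limits the information in the model.** Conditioning on $\mathcal E$ gives $\mathrm{KL}(\nu\|\mu^m)\le\sigma$. For a fixed set $J$ and $i\notin J$, put
$$\kappa_i(J)=\mathbb E\log\frac1{\mu(x_i)}-\mathrm H(x_i\mid\mathbf x_J).$$
This is the average KL divergence from $\mu$ of the law of $x_i$ given $\mathbf x_J$. Let $\nu_J$ be the law of $\mathbf x_J$. Subadditivity of conditional entropy gives
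$$\sum_{i\notin J}\kappa_i(J)\le\mathrm{KL}(\nu\|\mu^m)-\mathrm{KL}(\nu_J\|\mu^{|J|})\le\sigma.$$
Now take $J=R$ and average. The event $i\notin R$ has probability $\delta$ and is independent of $R\setminus\{i\}$. Hence
$$\sum_{i=1}^m\mathbb E_R\,\kappa_i(R\setminus\{i\})\le\sigma/\delta\le6\ell\sigma.\tag{6}$$

For any distribution $\lambda$ and function $g$, Jensen's inequality gives $\mathbb E_\lambda g\le\mathrm{KL}(\lambda\|\mu)+\log\mathbb E_\mu2^g$. Taking $g=\mathbf 1_A$ yields
$$\lambda(A)\le\mathrm{KL}(\lambda\|\mu)+2\mu(A).$$
Apply this with $A=A_i$, conditionally on $R\setminus\{i\}$, $\mathbf x_{R\setminus\{i\}}$ and the thresholds. The key is independent of $R$ and the thresholds, so the divergence averages to $\mathbb E_R\kappa_i(R\setminus\{i\})$. By (6),
$$\sum_{i=1}^m\Pr[x_i\in A_i]\le6\ell\sigma+4m^2/n^3\le6\ell\sigma+1.\tag{7}$$

**Combining the bounds.** Equations (4), (5) and (7), together with $\sigma=2n/\ell^7+1$ and $n\ge\ell^8$, give
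$$\frac n{384\,\ell^5}\le\frac{12n}{\ell^6}+6\ell+2\le\frac{13n}{\ell^6}.$$
This is false for $\ell\ge5000$, which proves Proposition 7. ∎

### A.3 One Sequence Works for All Polynomial Time Bounds

We prove Theorem 5. Fix an integer $r\ge8$, and put $\ell=\lfloor n^{1/r}\rfloor$ and $T=n^r$. For large $n$ we have $\ell\ge\ell_0$, $n\ge\ell^8$ and $T^{c_0}\le\ell^{2r^2c_0}$. By Lemma 11 and Assumption 3, there is an $n_r$ such that the distribution required by Proposition 7 exists for all $n\ge n_r$.

Choose $n_8<n_9<\cdots$, and let $r(n)$ be the largest $r$ with $n_r\le n$. Apply the proposition at length $n$ with $r=r(n)$. Then
$$s(n)=n/\ell^7\ge n^{1-7/r(n)}=n^{1-o(1)}.$$
The polynomial $t$ does not depend on $r$. For any sequence $d_n$ of polynomial length, eventually $|d_n|\le n^{r(n)}$. Choose a key for which $X_n=X_{\mathbf x}$ is $s(n)$-structured for $(t,n^{r(n)},d_n)$.

Every polynomial is eventually below $n^{r(n)}$, so this sequence satisfies Definition 4. Taking $d_n$ empty gives $\mathrm S_T(X_n)>s(n)$ for every polynomial $T\ge t$ and all large $n$. ∎

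**A quantitative version.** Suppose that, for some $\gamma>0$ and all large $\ell$, no circuit of size $2^{\ell^\gamma}$ estimates $K^\tau$ within $\ell^\gamma$. Apply Lemma 11 with $N=\lceil2^{\ell^{\gamma/2}}\rceil$. Then apply Proposition 7 with $\ell=\lceil(\log n)^{5/\gamma}\rceil$ and $T=n^{\lceil\log n\rceil}$. This gives persistent epiplexity $n/\mathrm{polylog}\,n$.

### A.4 An Estimator Gives a Universal Model

A *code of length $q\le n$* is a pair of circuits $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^q$ and $\mathrm{Dec}:\{0,1\}^q\to\{0,1\}^n$. It *handles* $x$ if $\mathrm{Dec}(\mathrm{Enc}(x))=x$.

**Lemma 13.** *Given a list of $L$ codes as side string, a program of constant length is a model $M$ with the following properties. Its running time is polynomial in $n$ and the size of the list. Whenever a listed code of length $q$ handles $x$, we have $\log(1/M(x))\le q+\log L+1$.*

*Proof.* Repeat entries until the number of codes is a power of two, less than $2L$. To sample, choose a code uniformly and draw $u$ uniformly from $\{0,1\}^q$. Output $\mathrm{Dec}(u)$ if $\mathrm{Enc}(\mathrm{Dec}(u))=u$, and output $u0^{n-q}$ otherwise.

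For a given code, only two values of $u$ can produce $x$, namely $\mathrm{Enc}(x)$ and the first $q$ bits of $x$. Testing these values for each code computes $M(x)$ exactly. If the code handles $x$, then $u=\mathrm{Enc}(x)$ produces $x$. ∎

The next lemma is the standard reconstruction from a linear hash (Hirahara, 2020).

**Lemma 14.** *There are a constant $c_1$ and a probabilistic polynomial-time oracle algorithm $\mathrm{Rec}$ with the following property for large $n$. Let $q\le n$, and let $Z\in\mathbb F_2^{q\times n}$ be uniform. If a randomized test $\Phi$ satisfies*
$$\Pr[\Phi(Z,Zx)=1]-\Pr[\Phi(Z,U_q)=1]\ge1/2,$$
*then $\mathrm{Rec}^\Phi(Z,Zx)=x$ with probability at least $n^{-c_1}$.*

*Proof.* We use the hybrid argument of Yao (1982). Choose $i\in[q]$ uniformly, and keep the first $i-1$ rows of $Z$ and bits of $Zx$. Choose the later rows, the bits $b_i,\dots,b_q$ and the coins of $\Phi$ at random.

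On input $v\in\mathbb F_2^n$, place $v$ in row $i$ and run $\Phi$. Output $b_i$ if it accepts and $1-b_i$ otherwise. This predicts $\langle v,x\rangle$ with average success probability at least $1/2+1/(2q)$. So, with probability at least $1/(2q)$ over the fixed choices, it is correct on a $1/2+1/(4q)$ fraction of all $v$.

Given such a predictor, the algorithm of Goldreich and Levin (1989) outputs $x$ in polynomial time with inverse-polynomial probability. ∎

**Proof of Theorem 8.** Theorem 5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose Assumption 3 fails, and fix a polynomial $t$. We may enlarge $t$ so that it is increasing and $t(n)\ge n$. Define
$$\Lambda(x)=\min_{Q\in\mathcal P_t}\Big\{|Q|+\log\frac1{Q(x)}\Big\}.$$
For every $X$ we have $\mathbb E\Lambda(X)\le\mathrm{MDL}_t(X)$. To prove (1), it therefore suffices to achieve $\log(1/M(x))\le\Lambda(x)+O(\log n)$ for every $x$.

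**Choosing the length.** Let $\tau$ be a polynomial large enough for the decoding below. There are a constant $c$ and infinitely many $\ell$ at which a circuit $f$ of size $\ell^c$ estimates $K^\tau$ within $c\log\ell$. For such an $\ell$, let $n$ be the largest integer with
$$(t(n)+n)(n+1)\le\ell.$$
Then $\ell=n^{O(1)}$. Put $q(x)=\lceil\Lambda(x)+C\log n\rceil$, where the constant $C$ is chosen below.

**A test for hashed strings.** Fix $x$ with $q=q(x)\le n$. Let $Q$ attain $\Lambda(x)$, and put $e=\lceil\log(8/Q(x))\rceil$, which is at most $n$. Draw a uniform affine map $\psi:\mathbb F_2^n\to\mathbb F_2^{t(n)}$.

The $2^e$ strings $\psi(v0^{n-e})$, for $v\in\{0,1\}^e$, are uniform and pairwise independent. The sampler of $Q$ reads at most $t(n)$ random bits. By Chebyshev's inequality, one of these strings makes it output $x$, except with probability at most $1/(2^eQ(x))\le1/8$.

Form $z=(\psi,\rho,Z,Zx)$, where $Z\in\mathbb F_2^{q\times n}$ is uniform and $\rho$ is uniform padding to total length $\ell$. When a suitable $v$ exists, we can compute $z$ in time polynomial in $\ell$ from its first $\ell-q$ bits, $Q$, $v$ and $O(\log n)$ bits of parameters. Thus
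$$K^\tau(z)\le\ell-q+\Lambda(x)+O(\log n).$$
For large $C$, it follows that $f(z)<\ell-3$ with probability at least $7/8$.

If $Zx$ is replaced by a uniform string, then $z$ is uniform. Since $f\ge K$, the event $f(z)<\ell-3$ then has probability at most $1/8$. This test, with $\psi$ and $\rho$ as its coins, depends on $x$ only through $q$, and it satisfies the hypothesis of Lemma 14.

**Fixing the randomness.** Fixing $Z$ and the coins of $\mathrm{Rec}$ gives a code of length $q$ and polynomial size, with encoder $x\mapsto Zx$. For each $q\le n$, draw $n^{c_1+1}$ such codes independently.

A string with $q(x)\le n$ is missed by all codes of length $q(x)$ with probability at most $\exp(-n)$. By a union bound, some choice of codes handles every such string at its length $q(x)$. Add the identity code of length $n$ for the remaining strings, and let $d_n$ be the resulting list.

Lemma 13 gives $\log(1/M(x))\le\Lambda(x)+O(\log n)$ for every $x$, which proves (1). For any $s=\omega(\log n)$, no variable is then $s(n)$-structured for $(t,T,d_n)$ at the large lengths in this infinite set. Since $t$ was arbitrary, statement 3 fails. ∎

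**Proof of Corollary 9.** We use two known consequences of $\mathsf{DistNP}\subseteq\mathsf{AvgP}$.

- For every polynomial $\tau$, a polynomial-time algorithm estimates $K^\tau$ within $O(\log\ell)$ at all large lengths (Hirahara, 2020, 2021).
- There is a generator with seed length $O(\log N)$, computable in time $N^{O(1)}$, that fools circuits of size $N$ with error $1/N$ (Buhrman et al., 2005).

Repeat the preceding proof with $\ell=(t(n)+n)(n+1)$. For fixed $x$, a polynomial-size circuit decides from $Z$ and the coins whether $\mathrm{Rec}$ recovers $x$. It accepts with probability at least $n^{-c_1}$. For a large enough polynomial $N$, it therefore accepts some output of the generator.

Enumerating the seeds now produces a suitable list of codes in polynomial time from $n$ alone. The model stores only $n$ and needs no side string. ∎

### A.5 Generating the Examples Requires One-Way Functions

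We prove Theorem 10. The implication $2\Rightarrow3$ is immediate.

**One-way functions suffice.** By Håstad et al. (1999), there is a pseudorandom generator $G$ from $\lfloor\ell/2\rfloor$ bits to $\ell$ bits that is secure against polynomial-size circuits. Choose $\tau$ so that its outputs have $K^\tau\le k=\lceil2\ell/3\rceil$ for large $\ell$.

A circuit of size $\ell^c$ that accepts at most $\ell^c2^k$ strings accepts a uniform string with negligible probability. It therefore accepts the output of $G$ with negligible probability as well. So this output distribution is $(k,\ell^c)$-elusive for every $c$ and all large $\ell$.

Fix an integer $r\ge\max(8,7/\varepsilon)$ and put $\ell=\lfloor n^{1/r}\rfloor$. The algorithm draws $m$ seeds and writes the keyed model of Appendix A.2. Proposition 7 applies for every polynomial time bound and side-string length, with $s\ge n^{1-\varepsilon}$. This proves $1\Rightarrow2$.

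**One-way functions are necessary.** Suppose they do not exist, and consider any algorithm that outputs models $Q\in\mathcal P_t$. Let $\pi$ be the law of $x$ when we draw $Q$ from this algorithm and then draw $x\sim Q$.

Let $n'$ be the least power of two with $n'\ge n$. Consider the polynomial-time map that uses its input bits to draw $x\sim\pi$, a uniform $q\in[n']$ and a uniform $Z\in\mathbb F_2^{q\times n}$, and then outputs $(q,Z,Zx)$.

Impagliazzo and Luby (1989) show that, without one-way functions, every polynomial-time map can be inverted distributionally with any inverse-polynomial error, at infinitely many lengths. In the nonuniform setting, this gives polynomial-size randomized circuits that, for infinitely many $n$, take $(q,Z,Zx)$ and sample $x'$ from the conditional law of $x$, up to average statistical distance $n^{-4}$.

For an exact conditional sampler and fixed $x$ and $q$,
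$$\Pr[x'\ne x]\le\mathbb E_Z\sum_{y\ne x:\,Zy=Zx}\frac{\pi(y)}{\pi(x)}\le\frac{2^{-q}}{\pi(x)}.$$
Put $q(x)=\lceil\log(n^2/\pi(x))\rceil$. Each value of $q$ has probability $1/n'$. Hence, for $x\sim\pi$, the probability that $q(x)\le n$ and the circuit fails at length $q(x)$ is at most
$$n^{-2}+n'n^{-4}\le2n^{-2}.$$

By averaging, fix $Z$ and the coins for each $q\le n$ so that this bound still holds. Add the identity code. Lemma 13 gives a constant-length model $M$, with a side string of polynomial length, such that:

- $\log(1/M(x))\le n+O(\log n)$ for every $x$;
- $\log(1/M(x))\le\log(1/\pi(x))+O(\log n)$, except with $\pi$-probability $2n^{-2}$.

Kraft's inequality gives $\sum_x2^{-\Lambda(x)}\le\sum_{Q\in\mathcal P_t}2^{-|Q|}\le1$. So $\pi(x)\ge2^{-\Lambda(x)}/n^2$, except with $\pi$-probability $n^{-2}$. Together these bounds imply, for some constant $C$,
$$\mathbb E_{x\sim\pi}\max\Big\{0,\ \log\frac1{M(x)}-\Lambda(x)\Big\}\le C\log n.$$
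By Markov's inequality, with probability at least $2/3$ over $Q$, the variable $X\sim Q$ satisfies
$$\mathbb E\log\frac1{M(X)}\le\mathrm{MDL}_t(X)+3C\log n.$$
For any $s=\omega(\log n)$ and infinitely many $n$, the output is therefore $s(n)$-structured with probability at most $1/3$. This proves $3\Rightarrow1$. ∎
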